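\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\title{Overflow Traffic Equations: A Uniqueness Criterion,\\ and a Faster Exact Algorithm for Well-Conditioned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The arrival rates in a fluid network with $n$ nodes and finite buffers satisfy a piecewise linear traffic equation. Fleuren, Jansen, Lefeber and Nazarathy gave a spectral condition under which the solution is unique, and an algorithm that then finds it by solving $O(n^2)$ linear systems. We give a necessary and sufficient condition for a unique solution, and prove their conjecture that the algorithm succeeds whenever there is one. Under their spectral condition, we also compute the solution exactly and deterministically in $O(n^{2.41}\log\kappa)$ real arithmetic operations. Here $\kappa\ge2$ bounds the mean number of services per job, or the mean number of overflows per job, over all admissible sets of overloaded nodes.\\
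\\
\textbf{\footnotesize Keywords: } Fluid network $\bullet$ traffic equation $\bullet$ overflow $\bullet$ linear complementarity $\bullet$ sparse recovery
\end{abstract}

\section{Introduction}

The first step in analyzing a queueing network is usually to determine how much work reaches each node. These rates identify the bottlenecks, and they are found by balancing flows. For an open single-class network with exogenous arrival rates $\alpha\ge0$, capacities $\mu>0$ and substochastic $n\times n$ matrices $P$ and $Q$, three balance equations of increasing generality are
\begin{align}
\lambda&=\alpha+\lambda P, \label{eq:J}\\
\lambda&=\alpha+(\lambda\wedge\mu)P, \label{eq:GM}\\
\lambda&=\alpha+(\lambda\wedge\mu)P+(\lambda-\mu)^+Q. \label{eq:O}
\end{align}
In Jackson's equation \eqref{eq:J}, all arriving work is served and routed by $P$ \cite{Jackson}. In the equation \eqref{eq:GM} of Goodman and Massey, the output of a node is capped by its capacity \cite{GM}. In the \emph{overflow traffic equation} \eqref{eq:O}, the excess is passed on according to $Q$.

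Equation \eqref{eq:O} is due to Fleuren, Jansen, Lefeber and Nazarathy \cite{FJLN}. Their main theorem assumes a spectral condition, recalled below as Condition~\ref{cond}. It states that the solution is then unique and that their \emph{overflow algorithm} finds it by solving at most $n^2$ linear systems, which takes $O(n^5)$ operations by Gaussian elimination. They ask for an exact characterization of unique solvability, and they conjecture that the algorithm works whenever the solution is unique.

The closest results on uniqueness concern clearing in financial networks \cite{EN}. Massai, Como and Fagnani \cite{MCF} settle uniqueness for a single routing matrix. Besting, Hoefer and Huth \cite{BHH} allow monotone piecewise linear payments. They show that clearing states differ by circulations, and they compute the least one with a linear number of linear systems. Payments are bounded, so Tarski's theorem always supplies a solution. Overflows are unbounded, and \eqref{eq:O} may have no solution or an unbounded set of them.

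On the computational side, existing tools already improve on \cite{FJLN}. One can raise the input gradually and follow the solution, as in \cite{Katz,PC,BHH}. Under Condition~\ref{cond} this takes at most $n$ pivots and $O(n^3)$ operations. Postponing the updates and using fast matrix multiplication, as Sankowski \cite{San} and Gast, Gaujal and Khun \cite{GGK} do for other problems, gives $O(n^{2.53})$. The data structure in the recent preprint \cite[Theorem~8.8]{DS} would lower this to $O(n^{2.4999})$. These are the best bounds for an exact solution that we can assemble from the literature. They are limited by the ratio test, which inspects every node after every pivot. Our algorithm avoids that test.

This paper makes the following contributions.
\begin{itemize}
\item[(i)] For arbitrary networks, we give a necessary and sufficient condition for \eqref{eq:O} to have a unique solution.
\item[(ii)] We show that the overflow algorithm is well defined exactly when \eqref{eq:O} has a greatest solution, and that it then returns this solution. This proves the conjecture of \cite{FJLN}.
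\item[(iii)] Under Condition~\ref{cond}, we solve \eqref{eq:O} exactly in $O(n^{2.41}\log\kappa)$ operations, with $\kappa$ defined in \eqref{eq:kappa}. The matrix multiplication bounds in the preprints \cite{Uzn,Li} reduce the exponent to $2.33$. The bound does not depend on how close any node is to its capacity.
\end{itemize}

Section~\ref{sec:main} contains the algorithms and the two theorems, and Section~\ref{sec:proofs} their proofs. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:conc}. The appendix derives two computational tools from known constructions.

\subsection*{Notation}

Let $N=\{1,\dots,n\}$. Vectors are rows, $\one$ is the vector of ones, and $x=x^+-x^-$. Inequalities, $\wedge$ and $\vee$ are entrywise, and $|x|=\sum_i|x_i|$. Row $i$ of a matrix $X$ is $X_i$. As in \cite{FJLN}, $X_S$ is $X$ with the rows outside the set $S$ replaced by zero, while $[x]_S$ and $[X]_{SS'}$ are a subvector and a submatrix. We put
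\[
R(S)=P_S+Q_{N\setminus S}.
\]
The right-hand side of \eqref{eq:O} is $T(\lambda)$. A \emph{solution} is any real vector with $\lambda=T(\lambda)$, and a \emph{subsolution} is a vector with $\gamma\le T(\gamma)$.

A \emph{closed class} of a substochastic matrix $R$ is a communicating class $C$ with $[R]_{CC}$ stochastic. It carries a stationary vector $\pi=\pi R$, positive on $C$ and zero elsewhere. The spectral radius $\sigma(R)$ equals $1$ if and only if $R$ has a closed class, or equivalently a stochastic principal submatrix. An \emph{M-matrix} is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. Its determinant is positive, and its principal submatrices and their Schur complements are M-matrices \cite{BP}. If $\sigma(R)<1$, then $I-R$ is an M-matrix.

An \emph{operation} is an arithmetic operation or comparison of real numbers, and $\Ot$ hides powers of $\log n$. The exponent of multiplying an $n\times n^c$ matrix by an $n^c\times n$ matrix is $\omega(c)$. It is unchanged by permuting the three dimensions. To \emph{pivot} on a nonzero entry $(i,j)$ of a matrix is to subtract from every row the multiple of row $i$ that clears column $j$.

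\section{Algorithms and main results}\label{sec:main}

We first determine what the overflow algorithm does on an arbitrary network. We then return to the setting of \cite{FJLN} and present the faster algorithm.

\subsection*{Arbitrary networks}

The overflow algorithm solves a sequence of linear equations
\begin{equation}\label{eq:lin}
\lambda=\alpha+\mu P_{N\setminus S}+\lambda P_S+(\lambda-\mu)Q_U,\qquad S\cap U=\emptyset.
\end{equation}
Only the nodes in $U$ may overflow. The inner loop finds the stable nodes $S$ under this restriction, and the outer loop enlarges $U$.

\begin{algorithm}[H]
\caption{The overflow algorithm of \cite{FJLN}}\label{alg:old}
\begin{algorithmic}
\State $U:=\emptyset$
\Repeat
\State $S:=\emptyset$
\Repeat
\State Solve \eqref{eq:lin} for $\lambda$, then set $S:=\{i\notin U:\lambda_i<\mu_i\}$
\Until $S$ did not change
\State $U:=\{i:\lambda_i\ge\mu_i\}$
\Until $U$ did not change
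\State \textbf{return} $\lambda$
\end{algorithmic}
\end{algorithm}

The only obstacle to this algorithm turns out to be a group of full buffers that pass their overflow around indefinitely.

\begin{definition}
A closed class $C$ of $Q$ \emph{can be saturated} if some subsolution $\gamma$ satisfies $[\gamma]_C\ge[\mu]_C$.
\end{definition}

\begin{theorem}\label{th:1}
For every network $(\alpha,\mu,P,Q)$, the following are equivalent.
\begin{itemize}
\item[(a)] No closed class of $Q$ can be saturated.
\item[(b)] Equation \eqref{eq:O} has a greatest solution.
\item[(c)] Every linear equation met by Algorithm~\ref{alg:old} is nonsingular.
\end{itemize}
In that case the algorithm terminates and returns the greatest solution $\lambda^\dagger$, which is nonnegative. Equation \eqref{eq:O} has a unique solution if and only if (a) holds and
\begin{equation}\label{eq:uniq}
\sigma\big(R(\{i:\lambda^\dagger_i\le\mu_i\})\big)<1.
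\end{equation}
If \eqref{eq:O} has exactly one solution, or exactly one nonnegative solution, then Algorithm~\ref{alg:old} finds it.
\end{theorem}

The criterion can be tested by running the algorithm and then looking for a closed class in one matrix. Statement (a) is automatic if $\sigma(Q)<1$, so in that case a solution exists for all $\alpha$, $\mu$ and $P$.

\subsection*{Networks satisfying the spectral condition}

Suppose that every closed class of $P$ can be reached under $P$ from a node with $\alpha_i>0$. This is the \textsc{ni} condition of \cite{FJLN}, and by their Theorem~1 it implies that \eqref{eq:GM} has a unique solution $\lambda^*$. Let $U^*=\{i:\lambda_i^*\ge\mu_i\}$. Their Theorem~2 shows that \eqref{eq:O} has a unique solution under the following assumption.

\begin{condition}[{\cite[Condition 2]{FJLN}}]\label{cond}
The \textsc{ni} condition holds, and $\sigma(R(S))<1$ for all $S\subset N\setminus U^*$.
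\end{condition}

Put $G(S)=(I-R(S))^{-1}$. With maxima over $S\subset N\setminus U^*$ and $i\in N$, define
\begin{equation}\label{eq:kappa}
\kappa_P=\max_{S,i}\sum_{j\in S}G(S)_{ij},\qquad
\kappa_Q=\max_{S,i}\sum_{j\notin S}G(S)_{ij},\qquad
\kappa=2\vee(\kappa_P\wedge\kappa_Q).
\end{equation}
For a job that is served at the nodes in $S$ and turned away elsewhere, $\kappa_P$ bounds the mean number of services and $\kappa_Q$ the mean number of overflows. Both depend on $\alpha$ and $\mu$ only through $U^*$.

\begin{theorem}\label{th:2}
There is a deterministic algorithm that, for every network satisfying Condition~\ref{cond} and without being given $\kappa$, computes the solution of \eqref{eq:O} exactly in
\[
O\big(\min\{n^{2.41}\log\kappa,\ n^{2.53}\}\big)
\]
operations. For fixed $1/2<\xi\le\zeta\le1$, the exponent $2.41$ may be replaced by any number greater than
\begin{equation}\label{eq:beta}
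\beta=1+\max\big\{\xi+\zeta,\ \ 3-3\xi,\ \ \omega(\zeta)-\zeta,\ \ 1-\xi-\zeta+\zeta\,\omega(\xi/\zeta)\big\}.
\end{equation}
\end{theorem}

The first term in the minimum is the new bound. The second comes from the known methods described in the introduction. The preprints \cite{Uzn,Li} state that $\omega(c)\le1+c+1/(4c)$ for $c\ge1/2$. With this bound, $\xi=0.56$ and $\zeta=0.76$ give $\beta<2.33$. The exponent $2.41$ does not rely on these preprints.

To describe the algorithm, substitute $x=\lambda-\mu$ and $b=\alpha+\mu P-\mu$. With $A=I-Q$ and $B=I-P$, equation \eqref{eq:O} becomes
\begin{equation}\label{eq:F}
F(x):=x^+A-x^-B=b.
\end{equation}
We work with more general pairs $(A,B)$. Write $M(S)=B_S+A_{N\setminus S}$, and call the nodes in $V=\{i:A_i\ne B_i\}$ \emph{undecided}.

\begin{definition}
The pair $(A,B)$ is \emph{regular} if every $M(S)$ is an M-matrix. It is a \emph{$\kappa$-pair} if, in addition, $A$ and $B$ have nonnegative row sums and diagonal entries at most $1$, and $(M(S)^{-1})_{ij}\le\kappa$ for all $S$, all $i$ and all $j\in S\cap V$.
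\end{definition}

For a regular pair, $F$ is a bijection (Lemma~\ref{lem:mono}), and we write $x^*=F^{-1}(b)$. Principal submatrices of a regular pair form a regular pair. Hence, for each $L\subset V$, there is exactly one vector $x^L$ that vanishes on $V\setminus L$ and whose \emph{residual} $r^L=b-F(x^L)$ vanishes outside $V\setminus L$. In network terms, the nodes in $V\setminus L$ are held at capacity and all other nodes are balanced.

The algorithm decides nodes by changing the pair. To \emph{promote} $i$ is to set $B_i:=A_i$ and to replace entry $i$ of the current vector $x$ by $x_i^+$. To \emph{demote} $i$ is to set $A_i:=B_i$. Either change removes $i$ from $V$ and leaves a $\kappa$-pair. The symbols $F$, $V$, $x^L$ and $r^L$ refer to the current pair.

In place of a ratio test we use a binary tree with leaf set $N$ and height $\lceil\log_2n\rceil$, where $n\ge2$. Each vertex has a counter, and each $i\in V$ has a weight $w_i>0$. When a step raises $x_i$ by $\Delta$, with $i\in V$, every counter on the path from leaf $i$ to the root gains $\Delta/w_i$. Put $\eta=1/(2\lceil\log_2n\rceil+2)$. To \emph{ring} a vertex is to reset its counter to zero and then do the following.
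\begin{itemize}
\item At an internal vertex, ring each child whose counter is at least $\eta$.
\item At a leaf $i$, promote $i$ if $x_i\ge-\delta$, and otherwise set $w_i:=-x_i$. The tolerance $\delta$ is set in the algorithm.
\end{itemize}

\begin{algorithm}[H]
\caption{Solving \eqref{eq:F} for a $\kappa$-pair, with an integer parameter $k$}\label{alg:new}
\begin{algorithmic}
\Loop
\State $L:=\emptyset$, $c:=0$ \Comment{search}
\For{$18k$ passes}
\State Compute the estimate $\hat r$ of $r^L$ given by Lemma~\ref{lem:sketch} with $\ell=17k$
\State $H:=$ the $17k$ nodes of $V\setminus L$ with largest $|\hat r_i|$ (all of them, if there are fewer)
\State If $[\hat r]_H\ne0$, add $|\hat r_i|/|[\hat r]_H|$ to $c_i$ for each $i\in H$
\State $L:=\{i:c_i\ge1\}$
\EndFor
\State $\tau:=|r^L|$; \textbf{if} $\tau=0$ \textbf{then return} $x^L$
\State $\delta:=\tau/(7n^2\kappa)$, $t:=\tau-\delta$, $x:=F^{-1}(b-\tau\one)$ \Comment{filling}
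\State Promote every $i\in V$ with $x_i\ge-\delta$
\State Set $w_i:=-x_i$ for $i\in V$, and set all counters to zero
\While{$t>0$}
\State Take the largest $\theta\le t$ for which the step $\theta\one B^{-1}$ adds at most $\eta$ to the root counter
\State $x:=x+\theta\one B^{-1}$, $t:=t-\theta$; ring the root
\EndWhile
\State Demote every $i\in V$ with $x_i<-n\kappa\delta$
\EndLoop
\end{algorithmic}
\end{algorithm}

We call one execution of the outer loop a \emph{round}. The filling stage starts below the solution and adds fluid. It looks at a node only after a noticeable fraction of the node's spare capacity has been used. Since all flows increase, one weighted sum can rule this out for a whole subtree. Filling reduces the error by a polynomial factor, which is not enough for exactness, because the numbers $|x_i^*|$ may be spread over arbitrarily many scales. The search skips scales. It gets within a factor two of the best residual attainable by moving $k$ undecided nodes, and this forces the subsequent filling to decide more than $k$ nodes.

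Several ingredients are borrowed. The counters adapt threshold monitoring \cite{CMY}, and updating only the coordinates that have moved appreciably is familiar from interior point methods \cite{BLSS}. The search is a deterministic counterpart of adaptive sampling \cite{ADK}, and it reads residuals by sparse recovery \cite{IR}. Fixing variables from an approximate solution goes back to Tardos \cite{Tardos}. The pivots are handled by the scheme of van den Brand, Nanongkai and Saranurak \cite{BNS}.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{th:1} uses one lemma. Its second part is a version of the circulation argument for financial networks \cite{BHH}.

\begin{lemma}\label{lem:order}
Let $\lambda$ be a solution of \eqref{eq:O}.
\begin{itemize}
\item[(a)] Every subsolution lies below some solution.
\item[(b)] The solution $\lambda$ is the greatest one if and only if $\sigma(R(\{i:\lambda_i<\mu_i\}))<1$. It is the least one if and only if $\sigma(R(\{i:\lambda_i\le\mu_i\}))<1$.
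\end{itemize}
\end{lemma}

\begin{proof}
For any $y$ and $z$ we have $T(z)-T(y)=(z-y)\bar R$, where $\bar R_i$ is a convex combination of $P_i$ and $Q_i$. Thus $T$ is monotone and $|T(z)-T(y)|\le|z-y|$. The iterates of a subsolution under $T$ increase and remain at bounded distance from $\lambda$. They converge to a solution, which proves (a).

Let $R=R(\{i:\lambda_i<\mu_i\})$. If $R$ has a closed class with stationary vector $\pi$, then $\lambda+\eps\pi$ is a solution for small $\eps>0$. Conversely, suppose that a solution $z$ is not below $\lambda$. Applying (a) to the subsolution $z\vee\lambda$, we may assume that $\Delta=z-\lambda$ is nonnegative and nonzero. Let $C$ be its support. Summing $\Delta=\Delta\bar R$ over $C$ shows that $[\bar R]_{CC}$ is stochastic. For $i\in C$, the combination $\bar R_i$ gives positive weight to $R_i$. So $[R]_{CC}$ is stochastic and $\sigma(R)=1$. Reversing all inequalities, including those in (a), gives the claim about the least solution.
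\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Suppose that an outer iteration starts with $U=\{i:\gamma_i\ge\mu_i\}$ for a subsolution $\gamma\ge0$. The first one does, with $\gamma=0$. Suppose also that $\sigma(Q_U)<1$. Write $T_S$ for the right-hand side of \eqref{eq:lin}, so that $\gamma\le T(\gamma)\le T_S(\gamma)$ for every $S\subset N\setminus U$.

We show by induction that each inner iteration has $\sigma(P_S+Q_U)<1$, and that its solution $y$ satisfies $S\subset S':=\{i\notin U:y_i<\mu_i\}$. Both claims hold for $S=\emptyset$. Assume them for $S$. From $\gamma\le T_S(\gamma)$ and $(I-P_S-Q_U)^{-1}\ge0$ we get $\gamma\le y$. Moreover, $y=T_{S'}(y)+e$ with $e=(\mu-y)P_{S'\setminus S}\ge0$, so
\begin{equation}\label{eq:inner}
y-\gamma\ge(y-\gamma)(P_{S'}+Q_U)+e.
\end{equation}
A closed class $C$ of $P_{S'}+Q_U$ would contain some $i\in S'\setminus S$, because $P_S+Q_U$ has none. Then $|[e]_C|\ge\mu_i-y_i>0$, whereas summing \eqref{eq:inner} over $C$ gives $|[e]_C|\le0$. Hence $\sigma(P_{S'}+Q_U)<1$. Since $y\ge T_{S'}(y)$, the next solution is at most $y$, and the induction is complete.

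The inner loop therefore stops, with a vector $y\ge\gamma$. As $y\ge\mu$ on $U$, the final set is $S=\{i:y_i<\mu_i\}$, and
\[
y=\alpha+(y\wedge\mu)P+(y-\mu)^+Q_U\le T(y).
\]
So $y$ can serve as $\gamma$ in the next outer iteration, and $U$ can only grow. If $U$ does not change, then $y=T(y)$ and $R(S)=P_S+Q_U$. By Lemma~\ref{lem:order}, $y$ is then the greatest solution.

Each of (a) and (c) supplies the assumption $\sigma(Q_U)<1$ in every outer iteration. Indeed, a closed class of $Q_U$ is a closed class of $Q$ saturated by $\gamma$, and it makes the first inner equation singular. Thus each of (a) and (c) implies (b), (c) and the claim about the output.

Now assume (b). If a closed class of $Q$ could be saturated, then $\lambda^\dagger\ge\mu$ on that class by Lemma~\ref{lem:order}(a). Adding its stationary vector to $\lambda^\dagger$ would give a greater solution. This proves (a).

The greatest solution is the only one exactly when it is also the least, which is \eqref{eq:uniq}. Finally, let $\lambda$ be the only nonnegative solution, and let $z$ be any solution. The subsolution $z\vee\lambda$ lies below a nonnegative solution, so $z\le\lambda$ and (b) holds.
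\end{proof}

We turn to Theorem~\ref{th:2}, starting with the basic properties of $F$.

\begin{lemma}\label{lem:mono}
For a regular pair, $F$ is a bijection, and $F(x)\le F(y)$ implies $x\le y$. For a $\kappa$-pair, $F(x)\le F(y)$ also implies
\begin{equation}\label{eq:prox}
x_j^--y_j^-\le\kappa\,|F(y)-F(x)|\qquad(j\in V).
\end{equation}
\end{lemma}

\begin{proof}
For any $x$ and $y$, choose $u_j\in[0,1]$ with $x_j^--y_j^-=u_j(y_j-x_j)$. Then
\begin{equation}\label{eq:secant}
f:=F(y)-F(x)=(y-x)\bar M,\qquad \bar M_j=u_jB_j+(1-u_j)A_j.
\end{equation}
Let $S$ contain each $j$ independently with probability $u_j$. Determinants are linear in each row, so $\det\bar M=\mathbb E\det M(S)>0$, and Cramer's rule gives
\[
(y_j-x_j)\det\bar M=\mathbb E\big[\det M(S)\,(fM(S)^{-1})_j\big].
\]
If $f\ge0$, this shows that $x\le y$. In particular, $F$ is injective. The expression in brackets is the determinant of $M(S)$ with row $j$ replaced by $f$, so it is independent of the event $j\in S$. Multiplying by $u_j$ therefore restricts the expectation to that event. On that event $(fM(S)^{-1})_j\le\kappa|f|$ for $j\in V$, and \eqref{eq:prox} follows.

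For surjectivity, start with $S=N$ and consider $x(t)=(b-t\one)M(S)^{-1}$. Since $\one M(S)^{-1}>0$, this vector is negative for large $t$ and increases as $t$ decreases. Whenever an entry in $S$ reaches zero, delete its index from $S$. This leaves $x(t)$ unchanged at that moment. Throughout, $x(t)$ is nonpositive on $S$ and nonnegative elsewhere, so $F(x(t))=b-t\one$. After at most $n$ deletions we reach $t=0$.
\end{proof}

The last paragraph is the classical \emph{path method} \cite{Katz,PC}. To implement it, let $Y$ consist of the rows of $AB^{-1}$ followed by $bB^{-1}$ and $\one B^{-1}$, and pivot on $(i,i)$ when $i$ leaves $S$. The pivot entries are nonzero because $\det[AB^{-1}]_{UU}=\det M(N\setminus U)/\det B>0$ for all $U$. If $z=fM(S)^{-1}$, then $fB^{-1}=z(AB^{-1})_{N\setminus S}+zI_S$. Consequently,
\begin{equation}\label{eq:Y}
\text{the last two rows of $Y$ agree on $S$ with $bM(S)^{-1}$ and $\one M(S)^{-1}$.}
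\end{equation}
These rows determine the next deletion. So \eqref{eq:F} can be solved in $O(n^3)$ operations for any regular pair.

The next three lemmas concern Algorithm~\ref{alg:new} on a $\kappa$-pair with $\kappa\ge2$.

\begin{lemma}\label{lem:search}
The search ends with $|L|\le18k$, and $|r^L|\le2|b-F(y)|$ for every vector $y$ with at most $k$ nonzero entries in $V$.
\end{lemma}

\begin{proof}
Suppose that $\Delta=y-x$ is supported on a set $W$, and use \eqref{eq:secant}. Since $\bar M_{ii}\ge\sum_{j\ne i}|\bar M_{ij}|$,
\begin{equation}\label{eq:half}
|[f]_W|\ \ge\ \sum_{i\in W}|\Delta_i|\Big(\bar M_{ii}-\sum_{j\in W\setminus\{i\}}|\bar M_{ij}|\Big)\ \ge\ \sum_{i\in W}\sum_{j\notin W}|\Delta_i||\bar M_{ij}|\ \ge\ |[f]_{N\setminus W}|.
\end{equation}
For $L\subset L'$, apply this to $x^L$ and $x^{L'}$ with $W=(N\setminus V)\cup L'$. As $r^{L'}$ vanishes on $W$, we obtain $|r^{L'}|\le|r^L|$. Thus $|r^L|$ does not increase during the search.

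Now let $y$ be as in the statement, let $K$ be its support within $V$, and put $e=b-F(y)$. Applying \eqref{eq:half} to $x^L$ and $y$, with $W=(N\setminus V)\cup L\cup K$ and $f=r^L-e$, gives
\[
|r^L|\le2\,|[r^L]_{K\setminus L}|+|e|.
\]
Suppose that $|r^L|>2|e|$ at the end, and hence in every pass. Fix a pass and put $\rho=|r^L|$. Then $|[r^L]_{K\setminus L}|>\rho/4$. By Lemma~\ref{lem:sketch}, $|[\hat r]_{K\setminus L}|>3\rho/16$ and $|[\hat r]_H|\le17\rho/16$. The latter bound shows that $|\hat r_i|\le\rho/(16k)$ for $i\in V\setminus(L\cup H)$. It follows that $|[\hat r]_{K\cap H}|>\rho/8$, so $|[c]_K|$ gains more than $2/17$ in this pass.

After $18k$ passes we would have $|[c]_K|>2k$. This is impossible: $c_i$ gains at most $1$ per pass and stops growing once it reaches $1$, so $c_i<2$. Finally, $|L|\le|c|\le18k$.
\end{proof}

\begin{lemma}\label{lem:fill}
A round with $\tau>0$ leaves $x^*$ unchanged, involves $\Ot(n\log\kappa)$ rings, and removes more than $k$ nodes from $V$.
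\end{lemma}

\begin{proof}
We first show that no undecided node reaches capacity during a step. When a ring of the root has been completed, every counter at depth $j$ is at most $j\eta$. This is clear for the root. Any other counter was below $\eta$ just after its parent last rang, or at the start. Since then it has gained no more than the parent's present value, so the claim follows by induction on $j$. A step adds at most $\eta$ to any counter. The counter of a leaf $i\in V$ equals $1-|x_i|/w_i$, and it therefore never exceeds $1/2$. Throughout the while loop, then,
\begin{equation}\label{eq:neg}
x_i\le-w_i/2<-\delta/2\qquad(i\in V).
\end{equation}

Next we show that the filling stage maintains $F(x^*)=b$ and
\begin{equation}\label{eq:inv}
b-F(x)=t\one+e,\qquad e\ge0,\qquad |e|\le n\delta,\qquad e_i\ge\delta\ \text{ for } i\in V.
\end{equation}
Initially $e=\delta\one$. During a step $F(x)=xB$ by \eqref{eq:neg}, so $F(x)$ gains $\theta\one$ and $e$ is unchanged. In a promotion, raising $x_i$ subtracts $x_i^-B_i$ from $e$, where $x_i^-\le\delta$. This lowers $e_i$ by at most $\delta$, lowers no other entry, and does not increase the sum of the entries. After the raise we thus have $F(x)\le b$, and Lemma~\ref{lem:mono} gives $x_i^*\ge x_i\ge0$. Overwriting $B_i$ then changes neither $F(x)$ nor $F(x^*)$. This proves \eqref{eq:inv}, and with it $x\le x^*$. When $t=0$, inequality \eqref{eq:prox} gives $(x_i^*)^-\ge x_i^--n\kappa\delta$ for $i\in V$. So demoted nodes have $x_i^*<0$, and demotions also preserve $F(x)$ and $F(x^*)$.

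To count rings, let $s$ and $s'$ be the first and last values of $|x_i|$ while $i$ is undecided in the while loop. By \eqref{eq:prox}, $s\le(x_i^*)^-+n\kappa\tau\le s'+n\kappa\tau$, and $s'>\delta/2$ by \eqref{eq:neg}. Since $|x_i|\le w_i$ at all times, the total gain of leaf $i$ is at most
\[
\ln(s/s')\le\ln(1+14n^3\kappa^2).
\]
The counters at any one depth gain at most $n$ times this amount in total. Every ring, except possibly the last ring of the root, removes at least $\eta$ from a counter. Hence there are $O(n\log^2n\,\log(n\kappa))$ rings.

Finally, let $K$ be the set of nodes decided in this round. Obtain $y$ from the final $x$ by setting the entries of the remaining undecided nodes to zero. Those entries lie in $[-n\kappa\delta,0]$, and $|B_i|\le2$, so
\[
|b-F(y)|\le n\delta+2n^2\kappa\delta\le 3\tau/7<\tau/2.
\]
Steps only increase $x$, so $y$ is nonnegative on the nodes promoted in this round. It is negative on those demoted in this round. Hence $F(y)$ is the same for the pair with which the round began. Among the nodes undecided at that time, $y$ is supported on $K$. Lemma~\ref{lem:search} now forces $|K|>k$.
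\end{proof}

\begin{lemma}\label{lem:cost}
For every $\eps>0$ and a suitable $k$, Algorithm~\ref{alg:new} can be implemented to return $x^*$ in $O(n^{\beta+\eps}\log\kappa)$ operations.
\end{lemma}

\begin{proof}
Let $g=\lceil n^\xi\rceil$, $h=g\lceil n^{\zeta-\xi}\rceil$ and $k=\lceil n/g\rceil$. Then $k\le g\le h$ and $gh\ge n$. Since $\xi>1/2$, the matrix $\Phi$ of Lemma~\ref{lem:sketch} can be taken to have $O(g)$ columns. By Lemma~\ref{lem:fill} there are at most $n/k+1$ rounds, and the output is $x^*$.

We maintain two matrices by Lemma~\ref{lem:lazy}, both built from the initial pair. The first is $Y$, in which we pivot on $(i,i)$ when $i$ is promoted. By \eqref{eq:Y}, its last two rows agree on $V$ with $bB^{-1}$ and $\one B^{-1}$ for the current $B$.

The second matrix, $X$, has a row $(f,f\Phi)$ for each $f$ among $b$ and the rows of $A$ and $B$. For each node $i$ that is decided, initially or later, we pivot on column $i$ and the row $A_i$ or $B_i$ that is retained. The pivot entries are ratios of principal minors of an M-matrix, so they are nonzero. The row of $f$ becomes $(\tilde f,\tilde f\Phi)$, where $\tilde f$ vanishes outside $V$ and differs from $f$ by a combination of retained rows. Therefore
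\begin{equation}\label{eq:red}
r^L=\tilde b-\sum_{i\in L}\big((x_i^L)^+\tilde A_i-(x_i^L)^-\tilde B_i\big).
\end{equation}
Thus $[x^L]_L$ solves \eqref{eq:F} for the pair $([\tilde A]_{LL},[\tilde B]_{LL})$ with right-hand side $[\tilde b]_L$. This pair is regular, because its row mixtures are Schur complements in principal submatrices of the matrices $M(S)$.

\emph{The search.} No pivots occur in $X$ during a search. We expand the row of $b$, and the two rows of each node that enters $L$, in the sense of Lemma~\ref{lem:lazy}. These expansions and all entries of the small equation cost $O(kgh+k^2h)$. In each pass we solve the small equation in $O(k^3)$ operations. By \eqref{eq:red}, we then write $(r^L,r^L\Phi)$ as a combination of $O(h)$ stored rows in $O(kh)$ operations, and evaluate $r^L\Phi$ in $O(gh)$. Computing $\hat r$, $H$ and $c$ costs $\Ot(n)$. Only the final $r^L$ is evaluated in full, at cost $O(nh)$. A search thus costs $\Ot(kgh+k^4+nh)$.

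\emph{The starting vector.} Let $x=F^{-1}(b-\tau\one)$. Since $b-\tau\one\le F(x^L)$, we have $x\le x^L$, so $x\le0$ on $V\setminus L$. Signs outside $V$ are irrelevant. The path method down to $t=\tau$ therefore needs to watch, and pivot on, only the nodes in $L$. We run it on a copy of the block of $Y$ formed by the columns in $L$, the rows in $L$ and the last two rows. This costs $O(kgh+k^3)$. The nodes that it deletes have $x_i\ge0$, and we promote them first. Then $x=(b-\tau\one)B^{-1}$, and $[x]_V$ is read from $Y$ in $O(nh)$ operations.

\emph{The filling.} The entries of $x$ outside $V$ are never used. On $V$, we represent $x$ and $\one B^{-1}$ by their coefficients with respect to $O(h)$ basis vectors. These are the stored last row of $Y$, the stored pivot rows since the last refresh, and an explicit copy of $[x]_V$. The copy is made at the start of the filling and at every refresh of $Y$. For each tree vertex and each basis vector $z$, we store $\sum_i z_i/w_i$, summed over the undecided leaves below the vertex.

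Each counter is the corresponding sum $\sum_i x_i/w_i$ plus a stored offset. So $O(h)$ operations suffice to read or reset a counter, to read one $x_i$, to find $\theta$, or to take a step. When $w_i$ changes or $i$ leaves $V$, we correct the sums and offsets on one path in $O(h\log n)$ operations. By Lemma~\ref{lem:fill}, all of this costs $\Ot(nh\log\kappa)$ per round, including the initial sums. A promotion does not change $x$ on the remaining nodes. It requires a new expansion of the last row and the sums for one new basis vector, at cost $O(gh+n)$. Rebuilding the sums costs $O(nh)$ at each of the at most $n/h$ refreshes.

\emph{The total.} Summing over the rounds gives $\Ot(ngh\log\kappa+nk^3)$, which accounts for the first two terms in \eqref{eq:beta}. Lemma~\ref{lem:lazy} adds $O(n/h)$ products of dimensions $n,n,h$ and $O(n/g)$ products of dimensions $n,h,g$. Each of the latter splits into $O(n/h)$ products of dimensions $h,h,g$. This accounts for the last two terms.

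It remains to form $Y$, and to solve one linear equation for the output once the signs on $V$ are known. An M-matrix can be inverted by block recursion in $O(n^{\omega(1)+\eps})$ operations, and $\omega(1)\le1-\zeta+\omega(\zeta)\le\beta$. Forming $X$ costs $\Ot(n^2)$.
\end{proof}

We can now complete the proof of the second theorem.

\begin{proof}[Proof of Theorem~\ref{th:2}]
Observe that $x$ solves \eqref{eq:F} for $(A,B)$ and $b$ if and only if $-x$ solves it for $(B,A)$ and $-b$.

We first compute $U^*$. For each closed class of $P$, find its stationary vector $\pi$ by fixing one entry and inverting an M-matrix. Scale it so that $\pi\le\mu$ with equality at some node, and put one such node in a set $U_0$. Each scaled $\pi$ is a subsolution of \eqref{eq:GM}, so $U_0\subset U^*$ by Lemma~\ref{lem:order}(a) with $Q=0$. Hence $\lambda^*-\mu$ solves \eqref{eq:F} for $A=I$ and $B=I-P_{N\setminus U_0}$. This pair is regular, because $U_0$ meets every closed class. The row sums of $A_S+B_{N\setminus S}$ are nonnegative and equal $1$ on $S$, so the entries of its inverse in the columns $S$ are at most $1$. Thus $(B,A)$ is a $2$-pair, and Lemma~\ref{lem:cost} yields $\lambda^*$.

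Since $\lambda^*$ is a subsolution of \eqref{eq:O}, the unique solution satisfies $\lambda^\dagger\ge\lambda^*$. So $\lambda^\dagger-\mu$ solves \eqref{eq:F} for
\[
A=I-Q,\qquad B=I-R(N\setminus U^*).
\]
Here $M(S)=I-R(S\setminus U^*)$ and $V\subset N\setminus U^*$. By Condition~\ref{cond} and \eqref{eq:kappa}, $(A,B)$ is a $\kappa_P$-pair and $(B,A)$ is a $\kappa_Q$-pair. One of them is a $\kappa$-pair.

For $j=0,1,\dots$, run Algorithm~\ref{alg:new} on both pairs with the guess $2^{2^j}$ for $\kappa$. Abandon a run if it attempts an undefined step or exceeds the bound of Lemma~\ref{lem:cost} for that guess, and test every output by substitution. The first guess that is at least $\kappa$ succeeds. The bounds grow geometrically, so their sum is $O(n^{\beta+\eps}\log\kappa)$.

Le Gall and Urrutia \cite[Table~3]{LU} prove that
\[
\omega(0.5286)\le2.057085,\qquad \omega(0.65)\le2.123097,\qquad \omega(0.85)\le2.258317.
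\]
For $\xi=0.5525$ and $\zeta=0.85$ we have $\xi/\zeta=0.65$. The four terms in \eqref{eq:beta} are then at most $1.4025$, $1.3425$, $1.4084$ and $1.4022$, so $\beta<2.41$.

For the second bound, run the path method using Lemma~\ref{lem:lazy} with $g=h=\lceil n^{0.5286}\rceil$, and evaluate the last two rows of $Y$ after each pivot, as in \cite{GGK}. This takes $O(n^2h)$ operations and $O(n/h)$ products of dimensions at most $n,n,h$, for a total of $O(n^{2.53})$. Interleaving the two computations gives the minimum.
\end{proof}

\section{Example Networks}\label{sec:ex}

The first two examples apply Theorem~\ref{th:1} to networks that violate Condition~\ref{cond}. The third shows the range of Theorem~\ref{th:2}.

\subsection*{Example 1: Overflow that returns}

Take one node with $\mu=1$, $P=0$ and $Q=1$, so that $\lambda=\alpha+(\lambda-1)^+$. The node is a closed class of $Q$, and it can be saturated exactly when $\alpha\ge1$. For $\alpha<1$, Algorithm~\ref{alg:old} returns the unique solution $\lambda=\alpha$. For $\alpha=1$ the solutions form the half-line $[1,\infty)$, and for $\alpha>1$ there are none. In both of these cases the algorithm meets a singular equation.

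\subsection*{Example 2: A network with three regimes}

Example~4 of \cite{FJLN} has $\alpha=(a,0,0)$ with $a>0$, $\mu=(4/3,2/3,1)$, and
\[
P=\frac12\begin{bmatrix}0&1&0\\1&0&0\\1&1&0\end{bmatrix},\qquad
Q=\frac12\begin{bmatrix}0&1&1\\1&0&1\\0&0&0\end{bmatrix}.
\]
Both matrices have spectral radius $1/2$, so Theorem~\ref{th:1} gives a greatest solution for every $a$. Substitution and Lemma~\ref{lem:order}(b) show that
\[
\lambda^\dagger=\begin{cases}(4a/3,\ 2a/3,\ 0)&\text{if }a<1,\\(4a/3+1,\ 2a/3+1,\ a)&\text{if }a\ge1.\end{cases}
\]
The matrix in \eqref{eq:uniq} is $P$ for $a<1$, the stochastic matrix $R(\{3\})$ for $a=1$, and $Q$ for $a>1$. So the solution is unique exactly when $a\ne1$. This corrects the assertion in \cite{FJLN} that there is no solution for $a>1$.

\subsection*{Example 3: Small and large values of $\kappa$}

Suppose that at least a fraction $\eps>0$ of the fluid leaves after each service, and that $\sigma(Q)<1$. Then neither $P$ nor any $R(S)$ has a closed class, so Condition~\ref{cond} holds. The row sums of $I-R(S)$ are at least $\eps$ on $S$, which gives $\kappa_P\le1/\eps$. The exact solution therefore costs $O(n^{2.41}\log(2/\eps))$ operations, uniformly in $\alpha$, $\mu$ and $Q$.

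In contrast, the tandem network in Example~2 of \cite{FJLN} has $U^*=\{n\}$, $P_{n-1,n}=1$ and $Q_{n,n-1}=1-2^{-(n+1)}$. Taking $S=N\setminus\{n\}$ gives $\kappa\ge2^{n+1}$. There Theorem~\ref{th:2} provides only its second bound.

\section{Concluding remarks}\label{sec:conc}

We characterized unique solvability of the overflow traffic equation, and showed that the algorithm of \cite{FJLN} needs no assumption beyond the existence of a greatest solution. Under the spectral condition, we solved the equation exactly without inspecting every node after each change of regime.

Theorem~\ref{th:2} counts exact arithmetic operations and uses fast matrix multiplication. We make no claim about bit complexity, numerical stability or practical speed. We do not know whether the factor $\log\kappa$ can be removed, or whether a comparable bound holds for all uniquely solvable networks. It is also open whether \eqref{eq:O} can be solved at essentially the cost of one linear system.

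\appendix
\section{Auxiliary results on pivoting and sparse recovery}

The first lemma is the two-level scheme of \cite{BNS}, which builds on \cite{San}. We prove it in the form that we need. To \emph{expand} a row is to compute the coefficients described in the statement. After that, any entry of the row costs $O(h)$ operations.

\begin{lemma}\label{lem:lazy}
Let $g$ divide $h=O(n)$, and let a matrix $X$ with $O(n)$ rows and columns undergo at most $n$ pivots, given one at a time. We can store a copy $X^0$, refreshed after every $h$ pivots, with the following property. In $O(gh)$ operations, any current row $X_i$ can be written as $X_i^0$ plus a linear combination of the rows $X^0_p$, where $p$ ranges over the pivot rows since the last refresh. The total maintenance cost is $O(n^2+ngh)$ operations, $O(n/g)$ products of dimensions $n,h,g$, and $O(n/h)$ products of dimensions $n,n,h$, with the dimensions in some order.
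\end{lemma}

\begin{proof}
Group the pivots since the last refresh into batches of $g$. Let $X^1$ be the matrix after the last complete batch, and let $E_1$ be the pivot rows of the complete batches. A dot will denote all rows or all columns. We store $W$ such that $X^1=X^0-W[X^0]_{E_1\cdot}$, so an entry of $X^1$ costs $O(h)$.

Let $E$ and $J$ be the pivot rows and columns of the unfinished batch. We store $Z=[X^1]_{EJ}^{-1}$. A pivot borders $[X^1]_{EJ}$ by $O(g)$ entries, so $Z$ can be updated in $O(gh)$ operations. Block elimination gives $X=X^1-[X^1]_{\cdot J}Z[X^1]_{E\cdot}$. With $v=[X^1]_{iJ}Z$, this reads
\[
X_i=X_i^0-v[X^0]_{E\cdot}-\big(W_i-v[W]_{E\cdot}\big)[X^0]_{E_1\cdot},
\]
and the coefficients cost $O(gh)$.

When a batch is complete, we compute these coefficients for all rows at once to obtain the new $W$. This takes three products of dimensions at most $O(n),h,g$. After $h$ pivots, one product of dimensions $O(n),O(n),h$ refreshes $X^0$.
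\end{proof}

The second lemma is a median estimate of the kind used by Indyk and Ru\v{z}i\'c \cite{IR}. It holds for all vectors simultaneously, so the same $\Phi$ can be used in every pass.

\begin{lemma}\label{lem:sketch}
Fix $\eps>0$, and let $\ell=O(n)$ be a positive integer. In $\Ot(n)$ operations we can construct a sparse zero-one matrix $\Phi$ with $n$ rows, $\Ot(\ell^{1+\eps})$ columns and $\Ot(n)$ ones, with the following property. For every $r\in\mathbb R^n$, we can compute from $r\Phi$, in $\Ot(n)$ operations, a vector $\hat r$ with $|[\hat r-r]_K|\le|r|/16$ whenever $|K|\le\ell$.
\end{lemma}

\begin{proof}
Put $\eps_0=1/400$. Guruswami, Umans and Vadhan \cite{GUV} construct a bipartite graph with left vertex set $N$, polylogarithmic left degree $D$, and $\Ot(\ell^{1+\eps})$ right vertices, in which any $p\le3\ell$ left vertices have at least $(1-\eps_0)Dp$ neighbors. Each edge is computable in polylogarithmic time. Splitting each right vertex according to the $D$ edge labels removes parallel edges and preserves these properties. Call the right vertices \emph{buckets}, and let $\Phi$ be the incidence matrix. Define $\hat r_i$ as the lower median of $(r\Phi)_v$ over the $D$ buckets $v$ of $i$.

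For the analysis, order $N$ by decreasing $|r_j|$ and cut it into blocks $N_1,N_2,\dots$ of size $\ell$, the last possibly smaller. Let $K'=K\cup N_1$. For a bucket $v$ adjacent to $K'$, call its first neighbor in $K'$ its \emph{owner}, and let $\nu_v$ be the sum of $|r_j|$ over all its other neighbors. We claim that
\begin{equation}\label{eq:noise}
\sum_v\nu_v\le4\eps_0D|r|.
\end{equation}
Among the edges of the first $p$ nodes of $K'$, at most $\eps_0Dp$ join a node to a bucket that it does not own. By partial summation, $K'$ contributes at most $\eps_0D|r|$. For $j\ge2$, the expansion of $K'\cup N_j$ shows that at most $3\eps_0D\ell$ edges join $N_j\setminus K$ to buckets of $K'$. Each contributes at most $|[r]_{N_{j-1}}|/\ell$. Summing over $j$ proves \eqref{eq:noise}.

For $\theta>0$, let $E_\theta=\{i\in K:|\hat r_i-r_i|>2\theta\}$ and $J_\theta=\{j\in K':|r_j|>\theta\}$. If $i\in E_\theta$, then at least half of its buckets satisfy $|(r\Phi)_v-r_i|>2\theta$. Each such bucket has $\nu_v>\theta$ or has an owner in $J_\theta\setminus\{i\}$. By expansion, at most $2\eps_0D|E_\theta\cup J_\theta|$ edges from $E_\theta\cup J_\theta$ share their bucket with another such edge. Hence
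\[
\tfrac12D|E_\theta|\le2\eps_0D\big(|E_\theta|+|J_\theta|\big)+|\{v:\nu_v>\theta\}|.
\]
Integrating over $\theta$ and using \eqref{eq:noise} gives $(\tfrac14-\eps_0)\,|[\hat r-r]_K|\le6\eps_0|r|$. Thus $|[\hat r-r]_K|\le2|r|/33$.
\end{proof}

\end{document}
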